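\documentclass[conference, a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[]{algorithm2e}
\newcommand{\eq}{\triangleq}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathsf{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\title{On Learning a Hidden Hypergraph at the Counting Bound in a Bounded Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A hidden hypergraph on $t$ vertices, with at most $s$ edges of size at most $\ell$, is to be identified by tests that report whether a chosen set of vertices contains an edge. For fixed $s$ and $\ell$, D'yachkov, Vorobyev, Polyanskii and Shchukin showed that $s\ell\log_2t(1+o(1))$ fully adaptive tests suffice. We give a deterministic algorithm that, for large $t$, exceeds the counting bound by at most one test in the worst case and has only $O(s\ell\log^2(2s\ell))$ stages. For almost all $t$, the optimal number of adaptive tests equals the counting bound. For $s,\ell\ge2$ we show that the number of stages needed to come within a factor $1+\epsilon$ of this bound is $\Lambda=\min\{s,\ell\log_2s\}$, up to a factor $O_\epsilon(\log^2\Lambda)$. We also prove the conjecture of the same authors that the non-adaptive capacity is $1/(s\ell)$.
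\end{abstract}

\section{Introduction}
\subsection{Notations and Definitions}
We write $\log$ for $\log_2$ and put $[n]\eq\{1,\dots,n\}$. A \textit{hypergraph} $H$ on a vertex set $V$ is a collection of nonempty subsets of $V$, called \textit{edges}. A vertex is \textit{active} if it lies in an edge. The family $\F=\F(t,s,\ell)$ consists of the hypergraphs on $t$ given vertices that have at most $s$ edges, each of size at most $\ell$, none containing another. (An edge containing another edge cannot be detected.)

Put $K\eq s\ell$ and $G\eq s!(\ell!)^s$. We call $H\in\F$ \textit{generic} if it has $K$ active vertices, that is, $s$ disjoint edges of size $\ell$. Only $O_{s,\ell}(t^{K-1})$ hypergraphs are not generic, so
\begin{equation}\label{size}
\log|\F|=K\log t-\log G+o(1).
\end{equation}
Throughout, $o(\cdot)$ refers to $t\to\infty$ with the other parameters fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise.

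\subsection{Statement of the problem}
An unknown $H\in\F$ must be identified by \textit{edge-detecting queries} $S\subseteq V$. The answer $Q(S)$ is $1$ (\textit{positive}) if $S$ contains an edge, and $0$ (\textit{negative}) otherwise. All our algorithms are deterministic. An \textit{$r$-stage} algorithm asks at most $r$ batches of queries, and each batch may depend on the answers to earlier batches.

Let $N^r(t,s,\ell)$ be the least worst-case number of queries of an $r$-stage algorithm. Let $N^a(t,s,\ell)$ be the same quantity with no limit on stages. The \textit{rate} of $r$-stage algorithms is
$$
R^r(s,\ell)\eq\limsup_{t\to\infty}\frac{\log t}{N^r(t,s,\ell)}.
$$
Since answers are binary, we have the \textit{counting bound}
\begin{equation}\label{count}
N^r(t,s,\ell)\ge N^a(t,s,\ell)\ge\lceil\log|\F|\rceil .
\end{equation}
We ask how closely (\ref{count}) can be approached, and in how many stages.

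Sect.~\ref{prev} reviews earlier work and the codes that we need. Sect.~\ref{main} contains the main result, an algorithm within one query of (\ref{count}). Sect.~\ref{stages} gives nearly matching bounds on the number of stages needed for a near-optimal rate. Sect.~\ref{almost} treats non-adaptive learning of almost all hypergraphs.

\section{Previous Results}\label{prev}
The case $\ell=1$ is group testing. Two stages suffice for $O(s\log t)$ tests \cite{BGV}. The optimal rate $1/s$ was reached for $s=2$ in four stages \cite{DVPSb} and then in two \cite{V19}, and for $s=3$ in five stages \cite{V20}. For general $s$, randomized algorithms with a small failure probability reach it in a fixed number of stages \cite{DM}.

For $\ell=2$, Abasi and Bshouty \cite{AB} give randomized algorithms with few stages and $O(s\log t)$ queries. Their deterministic algorithms with a constant number of stages use at least of order $s^2\log t$ queries.

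The general problem was studied by Angluin and Chen \cite{AC} and by Abasi, Bshouty and Mazzawi \cite{ABM}. The latter use $O(s\ell\log t)+O_{s,\ell}(1)$ adaptive queries. The closest work to ours is that of D'yachkov et al.\ \cite{DVPS}, whose main theorem gives
$$
N^a(t,s,\ell)\le s\ell\log t+O_{s,\ell}(1).
$$
The additive term there is the cost of exhaustive searches on the active vertices, and the number of stages grows like $s\ell\log t$. Theorem~1 reduces the excess over (\ref{count}) to at most one query and, at the same time, makes the number of stages independent of~$t$. It needs $t$ to be large. Some such condition is unavoidable, since \cite{AC,ABM} prove lower bounds that are exponential in $\min\{s,\ell\}$ already for small $t$. We make no claims about running time.

Several ideas are borrowed. Separating the active vertices by a partition, and then searching its classes in parallel, is done with random partitions in \cite{DVPS,AB}. Charging a failed step to a split of the hidden set is familiar from dynamic traitor tracing \cite{FT}. Searching two sets jointly to avoid rounding losses goes back to Chang and Hwang \cite{CH}. Our adversaries iterate the devices of \cite{DVMT,AB}, where some edges shield others from most queries.

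\subsection{Cover-Free Codes}
\textbf{Definition 1} (see \cite{DVMT}).\quad A family of subsets of a $t$-set is a \textit{cover-free (CF) $(a,b)$-code} if, for all disjoint sets $\mathcal S,\mathcal L$ with $|\mathcal S|=a$ and $|\mathcal L|=b$, some member contains $\mathcal L$ and avoids $\mathcal S$.

Let $N_{cf}(t,a,b)$ be the least number of members. A random family gives $N_{cf}(t,s,\ell)=O_{s,\ell}(\log t)$, and the answers to a CF $(s,\ell)$-code determine every $H\in\F$ \cite{DVMT}. In the other direction, for $a,b\ge1$ and $t>a+b$,
\begin{equation}\label{engel}
N_{cf}(t,a,b)\ge\binom{a+b-2}{a-1}\log(t-a-b).
\end{equation}
This follows by Engel's recursion \cite{E}. If $a=1$ or $b=1$, it holds because the code separates any two points. Otherwise, the members that avoid a fixed point and those that contain it form a CF $(a-1,b)$-code and a CF $(a,b-1)$-code on the other points, and induction applies.

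We also need the standard existence result for list-decoding superimposed codes \cite{DR,BGV}.

\textbf{Lemma 1.}\quad\textit{For $d\ge1$, a $q$-set has a family $\mathcal D_d$ of $O(d\log q)$ subsets such that, for every set $D$ of at most $d$ points, the members that avoid $D$ cover all but at most $2d$ points.}

\textbf{Proof of Lemma 1.}

Assume $q>2d$ and $|D|=d$. A random subset of density $1/(2d)$ avoids $D$ and meets a given disjoint $d$-set with probability $x(1-x)>1/5$, where $x=(1-\frac1{2d})^d\in[1/2,e^{-1/2}]$. There are fewer than $q^{2d}$ such pairs of sets, so $\lceil10d\ln q\rceil$ subsets can serve them all. \qed

\section{Learning a Hidden Hypergraph at the Counting Bound}\label{main}
Our main result shows that (\ref{count}) is essentially exact.

\textbf{Theorem 1.}\quad\textit{Let $s,\ell\ge1$ and $0<\eta\le1$. There is $r=O(s\ell\log^2(2s\ell/\eta))$ such that, for all sufficiently large $t$,}
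$$
N^r(t,s,\ell)\le\bigl\lceil\log|\F(t,s,\ell)|+\eta\bigr\rceil .
$$
\textit{In particular, the counting bound is exceeded by at most one query, and $R^r(s,\ell)=1/(s\ell)$.}

\textbf{Corollary 1.}\quad\textit{For fixed $s,\ell$, the equality $N^a(t,s,\ell)=\lceil\log|\F(t,s,\ell)|\rceil$ holds for a set of $t$ of natural density one.}

Indeed, by (\ref{size}) and Theorem~1, a large $t$ can be an exception only if $K\log t-\log G$ is within $2\eta$ of an integer. Such $t$ have upper density $O(\eta)$, and $\eta$ is arbitrary.

The difficulty in Theorem~1 is to separate the active vertices from one another without wasting queries. We start with queries that each halve the number of candidates. Either the answers separate all active vertices, or they are so atypical that the number of candidates drops by an extra power of~$t$. In the second case the gain pays for a slightly wasteful algorithm. We first introduce three notions and prove four lemmas.

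\textit{Frames.} The elements of the array $[s]\times[\ell]$ are called \textit{positions}. A \textit{frame} for a generic $H$ is a system of disjoint sets $V_a$, one for each position $a$, such that $V_a$ contains exactly one active vertex $v_a$ and the rows of the array $(v_a)$ are the edges. A frame can be certified by $s+\ell$ queries.
\begin{itemize}
\item[(F)] Colour the vertices of $H\in\F$ by positions. Suppose that for each row, the set of vertices with colours in that row is positive. Suppose that for each column, the set of vertices with colours outside that column is negative. Then $H$ is generic and the colour classes form a frame.
\end{itemize}
To see this, note that each row contains an edge, which accounts for all edges. Each edge meets all $\ell$ columns.

\textit{Shadows.} Let $\PP$ be a partition of $V$ into \textit{classes}. The \textit{shadow} $\bar e$ of an edge $e$ is the set of classes that it meets. The inclusion-minimal shadows, and the classes in them, are called \textit{visible}. A union of classes is positive if and only if it includes a visible shadow. So the visible shadows form a hypergraph in $\F(|\PP|,s,\ell)$ that we can query. One stage finds it, by a CF code or, when $|\PP|\le s+\ell$, by asking all unions. We call this stage a \textit{survey}. Our algorithms make boundedly many surveys, each with $|\PP|$ polynomial in $\log t$. Hence surveys cost $o(\log t)$ queries in total.
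\begin{itemize}
\item[(P1)] When $\PP$ is refined, each visible class contains a new visible class.
\item[(P2)] If all visible classes are singletons, the visible shadows are the edges of $H$.
\item[(P3)] If there are $K$ visible classes, they form a frame. If there are fewer and $H$ is generic, some visible class contains two active vertices.
\end{itemize}
Property (P1) holds because a class is visible exactly when it affects the answer to some union of classes. The first part of (P3) is immediate. For the rest, suppose that each visible class contains just one active vertex. If $\bar e$ includes a visible shadow $\bar e'$, then $e'\subseteq e$, so $e'=e$. Thus all shadows are visible, and all active vertices lie in distinct visible classes.

\textit{Reading.} Let $\Gamma$ be a visible shadow and $U$ the union of its classes. The edges inside $U$ are exactly those with shadow $\Gamma$. We call them the \textit{edges of} $\Gamma$. Divide a class $C\in\Gamma$ into \textit{cells}, possibly empty, numbered by the binary words of length $\Delta$. To \textit{read} $C$ is to ask $\Delta$ parallel queries, the $i$-th consisting of $U\setminus C$ and the cells whose $i$-th bit is $1$. The answers spell the number of a cell $D$. If all edges of $\Gamma$ meet $C$ inside one and the same cell, then this cell is $D$.

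The first procedure is the slightly wasteful one. Put $\lambda(C)\eq\lceil\log|C|\rceil$. Let $\Psi(\PP)$ be the sum, over the active vertices $v$, of $\lambda$ of the class containing $v$.

\textbf{Lemma 2.}\quad\textit{Let $L=\lceil\log t\rceil$ and $0<\epsilon\le1/16$, and let $\PP$ have at most $K+1$ classes. An algorithm with $O(K\log2K+\log(1/\epsilon))$ stages finds any $H\in\F$ with at most $\Psi(\PP)+L/16+o(L)$ queries. If $H$ is generic, it asks at most $\Psi(\PP)+\epsilon L+o(L)$ queries.}

\textbf{Proof of Lemma 2.}

Start with a survey. A \textit{round of length} $\Delta$ reads every visible class $C$ with $|C|>1$, each once and all in parallel. For $C$ it uses $\Delta_C=\min\{\Delta,\lambda(C)\}$ queries and cells of size at most $2^{\lambda(C)-\Delta_C}$. Then $C$ is replaced by the resulting cell $D$ and the sets $C_1,\dots,C_{\Delta_C}$. Here $C_i$ is the union of the cells whose numbers first differ from that of $D$ in bit $i$. A survey ends the round. By (P2), we may stop when all visible classes are singletons.

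Call the reading \textit{lost} if $D$ is not visible afterwards. We claim that $C$ then contains at least two new visible classes. Otherwise, by (P1), some $C_i$ is the only one, and so
$$
Q(U\setminus C_i)=0,\qquad Q((U\setminus C)\cup C_i)=1 .
$$
By monotonicity, the $i$-th answer equals the common $i$-th bit of the cells in $C_i$. This contradicts the definition of $C_i$. Thus each lost reading adds a visible class, and at most $K$ readings are ever lost.

Rounds are grouped into \textit{phases}. A phase ends when the number of visible classes grows or the algorithm stops, so there are at most $K$ phases. A phase has a parameter $\delta$, initially $\delta_0=\lfloor\epsilon L/K\rfloor$. Each round has length
$$
\Delta=\delta+\lfloor x/2\rfloor,
$$
where $x$ is the total length of the earlier rounds of the phase. From now on $x$ denotes this value at the last round of the phase. The next phase has parameter
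$$
\delta'=\max\{\delta,\lfloor x/(16K)\rfloor\}.
$$
Before the last round of a phase no reading is lost, and each class that is read is succeeded, as a visible class, just by its cell $D$. A class read in the last round is not a singleton, so its predecessors in the phase were read at full length. Hence $x\le L$, and $\delta,\delta'\le L/(16K)$ always.

Define the \textit{profit} of a reading as the decrease that it causes in $\Psi$, minus its number of queries. A reading that is not lost has nonnegative profit, because $D$ contains an active vertex. Now consider a class that has at least two active vertices and is read in the last round of a phase. Every lost reading is of this kind. The earlier readings of its predecessors in the phase shortened the classes of both vertices, so their profit is at least $x$. Including the last reading, the profit is at least $x$ if that reading is not lost, and at least $x-\Delta\ge x/2-\delta$ if it is.

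Let $\delta^*$ be the parameter of the final phase. Distinct classes in a last round have distinct predecessors, so the total profit is at least $-K\delta^*\ge-L/16$. If $\delta^*=\delta_0$, it is at least $-\epsilon L$. Suppose that $\delta^*>\delta_0$ and $H$ is generic. The phase that raised the parameter to $\delta^*$ had fewer than $K$ visible classes before its last round. By (P3), it contributes an additional $x/2\ge K\delta^*$, so the total profit is nonnegative. As $\Psi\ge0$ at the end, both query bounds follow.

Within a phase, the total length is $\delta$ after one round and then grows by a factor of at least $3/2$ per round. Since $x\le32K\delta'$, the phase has $O(\log(32K\delta'/\delta))$ rounds. The sum over the phases telescopes to $O(K\log2K+\log(1/\epsilon))$. \qed

The second procedure finishes the search from a frame with almost no rounding loss.

\textbf{Lemma 3.}\quad\textit{Let $V=V_0\times Z$, where $|Z|/|V_0|\to\infty$, and let $0<\eta\le1$. Suppose that a frame is known, and write $v_a=(w_a,z_a)$. Suppose also that the tuple $(w_a)$ lies in a known set $\T\subseteq V_0^K$. Then, for large $|V|$, one can find $H$ in $O(K\log^2(2K/\eta))$ stages with at most $\lceil\log(|\T||Z|^K)+\eta\rceil$ queries.}

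\textbf{Proof of Lemma 3.}

One query decides whether $v_a\in S$: take the union of the row of $a$, with $V_a$ replaced by $V_a\cap S$. One query also decides whether both $v_a\in S$ and $v_b\in S'$. If $a$ and $b$ are in the same row, make both replacements. Otherwise take both rows, use $V_a\setminus S$ and $V_b\setminus S'$, and negate the answer.

Number the positions $1,\dots,K$. We keep a list of candidates for $(v_1,\dots,v_K)$. Its \textit{weight} is its size times $2^N$, where $N$ is the number of queries asked so far. The initial weight is $|\T||Z|^K$. Fix an integer $k\ge2$.

We find $v_1,\dots,v_{K-1}$ in turn. When we come to $v_a$, the list is a product: $(w_a,\dots,w_K)$ ranges over a known set, each of $z_a,\dots,z_{K-1}$ over $Z$, and $z_K$ over a set $Z'\subseteq Z$. Initially $Z'=Z$. It will shrink only by a bounded factor in total, so $|Z'|\to\infty$.

\textit{Step 1.} Let $\rho(w)$ be the fraction of the list with $w_a=w$, and let $n=\lceil\log|V_0|\rceil+k$. For $\rho(w)>0$, cut $\{w\}\times Z$ into $\lceil\rho(w)(2^n-|V_0|)\rceil$ nearly equal parts. There are at most $2^n$ parts in all, so $n$ parallel queries find the part $\{w_a\}\times Y$ containing $v_a$. The weight is multiplied by at most $(1+o(1))/(1-2^{-k})$.

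\textit{Step 2.} Add fictitious elements to $Y$ so that $|Y|$ has at most $k$ ones in binary. The weight is multiplied by at most $1+2^{1-k}$.

\textit{Step 3.} While $|Y|$ is not a power of two, write $Y=Y_0\sqcup Y_1$, where $|Y_0|$ is the largest power of two below $|Y|$. Choose integers
$$
n_i\ge(2^k-1)|Y_i|/|Y|,\qquad n_0+n_1=2^k .
$$
For $i=0,1$, cut $Z'$ into $n_i$ nearly equal parts $Z_{ij}$. The $2^k$ \textit{tiles} $Y_i\times Z_{ij}$ partition $Y\times Z'$. Among any even number of tiles, some half share the index $i$. Their union is a product set, so one query decides whether it contains $(z_a,z_K)$. Thus $k$ successive queries find the right tile, which becomes the new $Y\times Z'$. The weight is multiplied by at most $(1+o(1))/(1-2^{-k})$. There are at most $k-1$ repetitions.

\textit{Step 4.} Find $z_a$ with $\log|Y|$ parallel queries. The weight does not change.

Altogether the weight grows by at most $(1+2^{2-k})^{K(k+1)}$. This is at most $2^\eta$ for a suitable $k=O(\log(2K/\eta))$. Now only $v_K$ is unknown, and one stage finds it with $\lceil\log(\text{list size})\rceil$ queries. The total number of queries is then the logarithm of the weight before that stage, rounded up. There are $O(Kk^2)$ stages. \qed

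Next we reach the certificate (F) through exactly balanced queries in an idealized model. Each position $a$ gets an independent \textit{label} $X_a$ with a distribution $\pi$ on a finite set $\Sigma$. For $S\subseteq\Sigma$ put
\begin{equation}\label{ideal}
Q(S)\eq\bigvee_{i\in[s]}\ \bigwedge_{j\in[\ell]}[X_{(i,j)}\in S].
\end{equation}
A label consists of a uniform colour in $[s]\times[\ell]$ and some biased bits, all independent. Put $\gamma\eq(2K)^{-K}$.

\textbf{Lemma 4.}\quad\textit{There are $n\le5K\log2K$, a label space with $|\Sigma|\le8^n$, sets $S_1,\dots,S_n\subseteq\Sigma$ and prescribed answers $y_1,\dots,y_n$ with the following properties. Here $A_i$ is the event that $Q(S_j)=y_j$ for all $j\le i$.}
\begin{itemize}
\item[(a)] \textit{$\Pr(A_i)=2^{-i}$ for all $i$.}
\item[(b)] \textit{Label the vertices of any $H\in\F$ arbitrarily. If, for every $i$, the set of vertices with labels in $S_i$ has answer $y_i$, then the colour classes form a frame.}
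\item[(c)] \textit{For each $i$ there is a bit $b_i$ of the label, with mean $\theta_i$, such that $W_i\eq\sum_a(b_i(X_a)-\theta_i)$ is independent of the first $i-1$ answers and}
$$
\Ex(W_i\mid A_i)=-\Ex(W_i\mid A_{i-1}\setminus A_i)
$$
\textit{has absolute value at least $\gamma/3$.}
\end{itemize}

\textbf{Proof of Lemma 4.}

We add bits to the label as they are needed. To \textit{perturb $S$ against $y$} is to add a new bit $b$, with some mean $\theta$, and to form
$$
S'=\begin{cases}S\cap\{b=1\},&y=1,\\ S\cup\{b=1\},&y=0.\end{cases}
$$
Then $Q(S')=y$ implies $Q(S)=y$. Let $A$ be an event defined by the older components of the labels, with $\Pr(A,Q(S)=y)>0$. By continuity in $\theta$, the ratio
$$
\kappa=\Pr(Q(S')=y\mid A,\ Q(S)=y)
$$
can be given any value in $[0,1]$.

Suppose that $\kappa\ge1/2$. We claim that, for all values of the older components with $Q(S)=y$,
\begin{equation}\label{keep}
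\Pr(Q(S')=y\mid\text{older components})\ge\gamma_y,
\end{equation}
where $\gamma_1\eq1/(2s)$ and $\gamma_0\eq(2\ell)^{-s}$. Note that $\gamma_0,\gamma_1\ge\gamma$. The event $Q(S')=y$ implies $Q(\{b=1\})=y$. The latter is independent of the older components, so it has probability at least $1/2$. For $y=1$ this gives $s\theta^\ell\ge1/2$, and a row contained in $S$ stays in $S'$ with probability $\theta^\ell$. For $y=0$ it gives $\ell(1-\theta)\ge1/2$. Choose in each row one label outside $S$. All of them stay outside $S'$ with probability $(1-\theta)^s$. This proves (\ref{keep}).

The certificate (F) consists of $s+\ell$ requirements $Q(T)=y$, where $T$ is defined by colours. We treat them in turn. Let $A$ always denote the event that all sets listed so far have their prescribed answers. For one requirement, do the following.
\begin{enumerate}
\item Perturb $T$ against $y$, with $\kappa\in[1/2,1]$, to get a set $T^*$ with $\Pr(Q(T^*)=y\mid A)=\frac23\cdot2^{-k}$ for an integer $k\ge0$. The set $T^*$ is not listed.
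\item Repeat $k$ times: perturb $T^*$ against $1-y$ so that the answer is unbiased given $A$, and list the result with prescribed answer $y$. The event $Q(T^*)=y$ forces this answer, so its conditional probability doubles each time. It ends at $2/3$.
\item Perturb $T^*$ against $y$ with $\kappa=3/4$, and list the result with prescribed answer $y$.
\end{enumerate}
Each listed answer is conditionally unbiased, which gives (a). The answer prescribed in item 3 implies $Q(T)=y$ by inclusion of sets. With (F), this gives (b).

With probability $K^{-K}$, every $X_a$ has colour $a$, and then all requirements hold. In that case the prescribed answers for a requirement all occur if the perturbations in items 1 and 3 preserve $y$. By (\ref{keep}), this has conditional probability at least $\gamma_y^2$. It follows inductively that $\Pr(Q(T)=y\mid A)>0$, as item 1 needs. It also follows that
$$
2^{-n}=\Pr(A_n)\ge K^{-K}\gamma_1^{2s}\gamma_0^{2\ell}\ge(2K)^{-5K}.
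$$
Since $n\ge s+\ell$, we have $|\Sigma|=K2^{n+s+\ell}\le8^n$.

For (c), let $b_i$ be the bit added to form $S_i$, and put $Y=Q(S_i)$. Earlier sets do not involve $b_i$. The set $S_i$ is some $T^*$ perturbed against a value $y'$, whose probability given $A_{i-1}$ falls from at least $2/3$ to $1/2$. In particular $\kappa\ge1/2$.

Fix the older components. Both $Y$ and $W_i-Y$ are nondecreasing functions of the independent bits $b_i(X_a)$. By Harris's inequality such functions have nonnegative covariance. Hence $\Ex(W_iY)\ge\operatorname{Var}Y$. If $Q(T^*)=y'$, then (\ref{keep}) gives $\operatorname{Var}Y\ge\gamma\Pr(Y\ne y')$. Averaging over the older components, we get
$$
\Ex(W_iY\mid A_{i-1})\ge\gamma\,(2/3-1/2)=\gamma/6 .
$$
Given $A_{i-1}$, the answer $Y$ is unbiased and $W_i$ has mean zero. This proves (c). \qed

The third procedure, the \textit{sieve}, runs many copies of this sequence. Put $m\eq\lfloor(\log t)/6\rfloor$. After adding $o(t)$ inactive dummy vertices, we may assume that
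$$
V=V'\times V''\times Z,\quad |V'|=|V''|=2^m,\quad |Z|=\lceil t/4^m\rceil .
$$
The queries of the sieve depend only on the first coordinate. Let $\T\subseteq(V')^K$ be the set of tuples, repetitions allowed, that give the observed answers under the formula (\ref{ideal}).

\textbf{Lemma 5.}\quad\textit{There is $\sigma\in(0,1/8]$ with $\log(1/\sigma)=O(K\log2K)$ such that, for large $t$, a procedure with at most $5K\log2K$ stages asks $N_1\le m/6$ queries and ends in one of two ways:}
\begin{itemize}
\item[(i)] \textit{it finds a frame defined by the first coordinate, and $|\T|\le(1+o(1))2^{Km-N_1}$;}
\item[(ii)] \textit{it stops without a frame, and $|\T|\le2^{Km-N_1-\sigma m}$.}
\end{itemize}

\textbf{Proof of Lemma 5.}

With the notation of Lemma~4, put
$$
M=\Bigl\lfloor\frac m{6n}\Bigr\rfloor,\qquad\tau=\frac{\gamma4^{-n}}{12K},\qquad\sigma=\frac{\tau^2}{6n}.
$$
Call a word $\omega\in\Sigma^M$ \textit{typical} if $|\sum_{j\le M}(b_i(\omega_j)-\theta_i)|\le\tau M$ for all $i\le n$. Typical words have $\pi^M$-measure $1-o(1)$, and there are at most $2^{m/2}$ words. So for some $\xi=o(1)$, the numbers $\lfloor(1+\xi)2^m\pi^M(\omega)\rfloor$ sum to at least $2^m$ over the typical words. Assign a typical word to each element of $V'$, using each $\omega$ at most that many times. The $M$ letters give $M$ labellings of $V$, which we call \textit{copies}.

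Initially all copies are alive. At stage $i$ we ask $S_i$ in every live copy. A copy stays alive if its answer is $y_i$. If fewer than a quarter of the queried copies stay alive, we stop in case (ii). If this never happens, some copy survives all $n$ stages. It gives a frame by Lemma~4(b), and we are in case (i). Clearly $N_1\le nM\le m/6$.

To bound $|\T|$, give the positions independent words with distribution $\pi^M$. Let $O$ be the event that they produce the observed answers. It is an intersection of independent events, one per copy, and $\Pr(O)=2^{-N_1}$ by Lemma~4(a). By the choice of the assignment,
$$
|\T|\le(1+\xi)^K2^{Km-N_1}\Pr(\text{all words are typical}\mid O).
$$
This proves the bound in (i).

Suppose that we stopped at stage $i$. Let $W$ be the sum of the variables $W_i$ over all $M$ copies. Given $O$, the summands are independent, and each lies in an interval of length $K$. A copy that died before stage $i$ contributes mean zero. At least $4^{-n}M$ copies were queried at stage $i$, and fewer than a quarter of them answered $y_i$. So Lemma~4(c) gives
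$$
|\Ex(W\mid O)|\ge\frac\gamma3\cdot\frac{4^{-n}M}2=2K\tau M .
$$
If all $K$ words are typical, then $|W|\le K\tau M$. By Hoeffding's inequality, this has conditional probability at most
$$
\exp\bigl(-2(K\tau M)^2/(MK^2)\bigr)=e^{-2\tau^2M}.
$$
For large $t$ we have $(1+\xi)^Ke^{-2\tau^2M}\le2^{-\sigma m}$. \qed

\begin{algorithm}[h]
\KwData{vertex set $V=V'\times V''\times Z$}
\KwResult{the hidden hypergraph $H$}
run the sieve on $V'$ (Lemma 5)\;
\If{no frame is known}{learn the projection on $V''$ (Lemma 2)\;}
\eIf{a frame is known}{finish from the frame (Lemma 3)\;}{learn $H$, starting from the partition given by the projection (Lemma 2)\;}
\caption{Learning at the counting bound}\label{alg}
\end{algorithm}

\textbf{Proof of Theorem 1.}

We use Alg.~\ref{alg}. Lemma~3 is applied with $V_0=V'\times V''$ and with $\eta/2$ in place of $\eta$. There are three cases.

First, suppose that the sieve finds a frame. The set $\T$ is invariant under the $G$ permutations of positions that map rows to rows. Call a tuple \textit{aligned} if each entry lies in the class of the frame for its position. Aligned tuples have disjoint orbits of size $G$, so $\T$ contains at most $|\T|/G$ of them. Apply Lemma~3 to these tuples, with arbitrary second coordinates. By (\ref{size}), the total number of queries for large $t$ is at most
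$$
\lceil K\log|V|-\log G+\eta/2+o(1)\rceil\le\lceil\log|\F|+\eta\rceil .
$$

Otherwise, partition $V$ into $2^m$ \textit{fibres} according to the second coordinate. The visible shadows form a hypergraph in $\F(2^m,s,\ell)$, the \textit{projection} of $H$. Learn it by Lemma~2, with the one-class partition of $V''$ and $\epsilon=\sigma/2$. Let $k$ be its number of active vertices, so that $\Psi=km$.

Second, suppose that $k=K$. The projection has cost at most $Km+\sigma m/2+o(m)$ queries. By (P3), it gives a frame and the second coordinates of all active vertices. By Lemma~5(ii), Lemma~3 now needs at most
$$
Km-N_1-\sigma m+K\log|Z|+2
$$
queries. The total is at most $K\log t-\sigma m/2+o(m)$, which is below $\log|\F|$ for large $t$.

Third, suppose that $k<K$. Let $\PP$ consist of the $k$ visible fibres and the rest of $V$. Put $L=\lceil\log|V|\rceil\le7m$. Each of these fibres has $\lambda=L-m$ and contains an active vertex. If $H$ is generic, they contain at least $k+1$ active vertices, by (P3). If not, $H$ has at most $K-1$ active vertices. In both cases
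$$
\Psi(\PP)\le KL-(k+1)m .
$$
Apply Lemma~2 to $H$ and $\PP$, with $\epsilon=1/16$. The total number of queries is at most
\begin{multline*}
\frac m6+\Bigl(km+\frac m{16}\Bigr)+\Bigl(KL-(k+1)m+\frac{7m}{16}\Bigr)+o(m)\\
=K\log t-m/3+o(m),
\end{multline*}
which is again below $\log|\F|$.

The sieve and the calls of Lemma~2 take $O(K\log2K)$ stages. Lemma~3 takes $O(K\log^2(2K/\eta))$. \qed

\section{The Number of Stages}\label{stages}
The number of stages in Theorem~1 cannot be replaced by an absolute constant, even if twice as many queries are allowed. In this section $s,\ell\ge2$, and
$$
\Lambda\eq\min\{s,\ \ell\log s\}.
$$

\textbf{Theorem 2.}\quad\textit{If $R^r(s,\ell)\ge1/(2s\ell)$, then $r=\Omega(\Lambda/\log^2\Lambda)$. If in addition $\ell\ge s^2$, then $r>s/8$.}

\textbf{Proof of Theorem 2.}

We describe two adversaries against an $r$-stage algorithm that asks at most $N$ queries.

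\textit{First adversary.} Let $a=\lfloor s/r\rfloor$ and $b=\lfloor(\ell-1)/r\rfloor$ be positive. We claim that
\begin{equation}\label{first}
N^r(t,s,\ell)\ge N_{cf}(t-s-\ell,a,b).
\end{equation}
Suppose that $N$ is smaller. Restrict the queries of stage $i$ to $t-s-\ell$ vertices that the adversary has not yet used. They do not form a CF $(a,b)$-code. So these vertices include disjoint sets $\mathcal S_i,\mathcal L_i$, of sizes $a,b$, such that every query of the stage that contains $\mathcal L_i$ meets $\mathcal S_i$. Put $P_i=\mathcal L_1\cup\dots\cup\mathcal L_i$. Add the edges $P_i\cup\{v\}$ for $v\in\mathcal S_i$, and answer according to the edges added so far.

A query of stage $i$ that contains $P_i$ is positive, and all later edges contain $P_i$. So the answers remain valid. The final hypergraph is in $\F$. Replacing the $a$ edges of the last stage by the single edge $P_r$ gives another member of $\F$ with the same answers. This proves (\ref{first}).

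\textit{Second adversary.} Let $\rho\ge2$ and $g\ge1$ be integers, and let $n=\rho^g$ satisfy $\ell n^2\le s$. We claim that
\begin{equation}\label{second}
R^r(s,\ell)\le\frac{16r^2}{s\rho}\quad\text{for }r=(\ell-1)g .
\end{equation}
Suppose that $t$ is large and $N\le s\rho\log t/(16r^2)$. Again the adversary adds edges as it goes. Call a pair $(P,W)$ of disjoint sets \textit{free} if $P\cup W$ contains no edge added so far, and every past negative query that contains $P$ avoids $W$. Then an edge that contains $P$ and meets $W$ can be added without changing past answers. Initially $(\varnothing,V)$ is free.

Split the stages into $\ell-1$ layers of $g$ stages each. A layer starts from a free pair $(P,W)$. Choose a set $I\subset W$ of $n$ \textit{centres}, and add the edges $P\cup\{c,c'\}$ for all distinct $c,c'\in I$. All centres are initially live. Each has a free pair $(P\cup\{c\},W_c)$, where $W_c=W\setminus I$.

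Consider a stage with $n'$ live centres. A centre $c$ \textit{owns} a query of this stage if the query contains $P\cup\{c\}$ and no other member of $I$. At least half of the live centres own at most $2N/n'$ queries each. Keep $n'/\rho$ of these alive. Since $rn'\le\ell n^2\le s$, we have
$$
d\eq\Bigl\lfloor\frac{s\rho}{2rn'}\Bigr\rfloor\ge\frac{s\rho}{4rn'} .
$$
For each kept centre $c$, group the $d$-subsets of $W_c$ according to which queries owned by $c$ they meet. Let $W'$ be the union of a largest group, and let $D$ be a member of that group. Then
$$
\Bigl(\frac{|W'|}{|W_c|}\Bigr)^d\ge\binom{|W'|}d\Big/\binom{|W_c|}d\ge2^{-2N/n'},
$$
so $|W'|\ge|W_c|\,t^{-1/(2r)}$. Add the edges $P\cup\{c,v\}$ for $v\in D$, and replace $W_c$ by $W'\setminus D$. When all kept centres have been treated, answer the stage according to the edges added so far.

A negative query of this stage that contains $P\cup\{c\}$ is owned by $c$ and avoids $D$. Therefore it avoids $W'$, and the pairs of the kept centres remain free. After $g$ stages one centre is left, and its pair starts the next layer.

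At the end we have a free pair $(P,W)$ with $|P|=\ell-1$ and $|W|\ge\sqrt t-O_{s,\ell}(1)$. All edges have size at most $\ell$. Each stage adds at most $s/(2r)$ edges, so their total number is at most $s/2+(\ell-1)\binom n2<s$. Adding the edge $P\cup\{w\}$, for some $w\in W$, changes the function $Q$ but none of the answers given. Passing to minimal edges, we obtain two members of $\F$ that the algorithm cannot distinguish. This proves (\ref{second}).

Now assume that $R^r(s,\ell)\ge1/(2s\ell)$. Put $\mu=\min\{s,\ell\}$ and $h=\lfloor\max\{s,\ell\}/\mu\rfloor$. Suppose that $r\le\mu/6$. Then $a-1\ge s/(2r)$ and $b-1\ge\ell/(2r)$. With $j=\lfloor\mu/(2r)\rfloor$, the bounds (\ref{engel}) and (\ref{first}) give
$$
(1+h)^j\le\binom{j+jh}j\le2s\ell\le2\mu^2(1+h).
$$
Hence $j\le2+2\log\mu$, and $j\le3$ if $h\ge\mu$. So, whether or not $r\le\mu/6$,
\begin{equation}\label{mu}
r>\mu/(6+4\log\mu),
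\end{equation}
and $r>s/8$ when $\ell\ge s^2$.

Finally put $x=\ell\log s$ and $\rho=\lceil33x^3\rceil$. If $s<\rho^4$, then $\log s=O(\log\ell)$. In this case $\mu\le\Lambda=O(\mu\log\mu)$, and (\ref{mu}) gives the theorem. If $s\ge\rho^4$, then $\Lambda=x$. Take $g=\lfloor\log s/(4\log\rho)\rfloor\ge1$ and $r'=(\ell-1)g\le x$. Then $\ell\rho^{2g}\le s$, and (\ref{second}) gives $R^{r'}(s,\ell)<1/(2s\ell)$. Thus $r>r'=\Omega(\Lambda/\log\Lambda)$. \qed

The next result matches Theorem~2 up to a factor $O(\log^2\Lambda)$, and up to a constant factor when $\ell\ge s^2$.

\textbf{Theorem 3.}\quad\textit{For $0<\epsilon\le1$ there is $r=O(\Lambda\,\epsilon^{-1}\log(2/\epsilon))$ such that $N^r(t,s,\ell)\le(1+\epsilon)s\ell\log t$ for all large $t$.}

\textbf{Proof of Theorem 3.}

Fix an integer $B\ge2$ and put $\Delta=\lceil(\log t)/B\rceil$. The \textit{height} of a class is $h(C)\eq\lceil(\log|C|)/\Delta\rceil\le B$. We give two algorithms. Both start from $\PP=\{V\}$ and work in rounds. A round begins with a survey, and the algorithm stops if (P2) applies. Otherwise each non-singleton class is divided into at most $2^\Delta$ cells of smaller height, and two operations are used.

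A \textit{checked reading} of $C\in\Gamma$ is a reading followed by two more queries. It \textit{succeeds} if $Q(U\setminus D)=0$ and $Q((U\setminus C)\cup D)=1$. This means that every edge of $\Gamma$ meets $D$ and some edge of $\Gamma$ avoids $C\setminus D$. We then split $C$ into $D$ and $C\setminus D$. Success is certain if all edges of $\Gamma$ meet $C$ inside one common cell.

A \textit{covering} acts on a set of at most $\ell2^\Delta$ cells. It uses a rule that declares a union $T$ of these cells \textit{good} or not by one query. For $d=d_0,2d_0,4d_0,\dots$, one stage tests all members of the family $\mathcal D_d$ of Lemma~1, until its good members cover all but at most $2d$ cells. Each uncovered cell then becomes a separate part. The other cells of each class are grouped into parts by the first good member containing them. Suppose that every $T$ avoiding some fixed set of at most $w$ cells is good. Then the covering stops at the latest when $d\ge w$, and it costs $O((d_0+w)\Delta)$ queries.

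In both algorithms, a round reads each pair $(\Gamma,C)$ at most once. A success lowers the height of the class of $v$ for some pair $(e,v)$, where $e$ is an edge of $\Gamma$ and $v\in e\cap C$. There are at most $K$ pairs $(e,v)$. So successful readings cost at most $KB(\Delta+2)=K\log t+o(\log t)$ queries. We will show that failed readings and coverings cost $O(K\Delta)$ in total. For this, let $\Phi$ be the number of distinct shadows plus $\sum_e|\bar e|$. It never decreases and is at most $2K$.

\textit{First algorithm.} Treat in parallel all visible shadows $\Gamma$ that have a non-singleton class. For each, make a checked reading of one such class $C$. If it fails, run a covering on the cells of $C$ with $d_0=1$, calling $T$ good if $(U\setminus C)\cup T$ is negative. The new partition is the common refinement of all the splits.

After a failure, no edge $e$ of $\Gamma$ has $e\cap C$ inside a good set. So $e\cap C$ either meets at least two parts or lies in one uncovered cell. Let $a$ be the number of edges of the first kind, and $b$ the number of cells occupied by edges of the second kind. Some set of at most $a+b\le s$ cells meets all edges of $\Gamma$. Hence the failure takes $O(\log s)$ stages and $O((a+b)\Delta)$ queries. Since the reading failed, $(a,b)\ne(0,1)$. The edges of $\Gamma$ therefore increase $\Phi$ by at least
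$$
a+\max\{b-1,0\}\ge(a+b)/2 .
$$
So all failures cost $O(K\Delta)$ queries.

To count rounds, put
$$
\varphi(e)=\sum_{C\in\bar e}(B+1-h(C))\le\ell(B+1).
$$
It never decreases. It increases whenever the shadow of $e$ is treated, with or without success. Call an edge \textit{unfinished} if its shadow has a non-singleton class. An unfinished edge $e$ with least $\varphi$ has a visible shadow. Indeed, if $\bar e'\subsetneq\bar e$, then $\varphi(e')<\varphi(e)$, so $e'$ is finished and $e'\subsetneq e$, which is impossible. Thus the least value of $\varphi$ on unfinished edges grows in every round. The algorithm has $O(\ell B\log s)$ stages.

\textit{Second algorithm.} Treat just one visible shadow $\Gamma$ that has a non-singleton class, and make checked readings of all its non-singleton classes. If $f>0$ of them fail, run one covering on all cells of these $f$ classes, with $d_0=\lceil\ell/B\rceil$. Call $T$ good if $U\setminus T$ is positive. Let a fixed edge of $\Gamma$ meet $w$ of these cells, so that $f\le w\le\ell$. Every $T$ avoiding those $w$ cells is good. Hence the round takes $O(\log B)$ stages, and its failures and covering cost $O((w+\ell/B)\Delta)$ queries.

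In fewer than $s$ rounds, the edges of $\Gamma$ end up with different shadows. These rounds contribute $O(K\Delta)$ in total.

In any other round, the edges of $\Gamma$ keep a common shadow, so a part avoided by one of them is avoided by all. Then they avoid $C\setminus D$ for each success, and they avoid all covered cells. The largest height in their shadow therefore drops, and there are at most $sB$ such rounds. Moreover, they all meet the same $w$ cells of the failed classes. Each failed class contains at least two of these, or its reading would have succeeded. So $\Phi$ grows by at least $w-f\ge w/2$. These rounds contribute $O((K+sB\cdot\ell/B)\Delta)=O(K\Delta)$. The algorithm has $O(sB\log B)$ stages.

Both algorithms ask $(1+O(1/B))K\log t$ queries for large~$t$. Take a suitable $B=O(1/\epsilon)$ and use the one with fewer stages. \qed

For the exact rate $1/(s\ell)$, a gap remains between the $\Omega(\Lambda/\log^2\Lambda)$ stages of Theorem~2 and the $O(s\ell\log^2(2s\ell))$ stages of Theorem~1.

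\section{Non-Adaptive ``Almost'' Learning a Hidden Hypergraph}\label{almost}
Let $N^{na}(t,s,\ell,\epsilon)$ be the least size of a single batch of queries whose answers determine $H$ within $\F$ for at least $(1-\epsilon)|\F|$ hypergraphs $H$. The \textit{capacity} is
$$
C^{na}(s,\ell)\eq\lim_{\epsilon\to0}\limsup_{t\to\infty}\frac{\log t}{N^{na}(t,s,\ell,\epsilon)} .
$$
Counting gives $C^{na}(s,\ell)\le1/(s\ell)$. Malyutov \cite{M} proved equality for $\ell=1$. Equality for all $\ell$ was conjectured in \cite{DVPSa,DVPS}, and \cite{DVPS} proves its two-stage analogue. The certificate (F), combined with random coding in the manner of \cite{M,MM}, settles the conjecture.

\textbf{Theorem 4.}\quad\textit{For $0<\epsilon<1$ we have $N^{na}(t,s,\ell,\epsilon)\le s\ell\log t+O_{s,\ell,\epsilon}(1)$. Consequently, $C^{na}(s,\ell)=1/(s\ell)$.}

\textbf{Proof of Theorem 4.}

Take $J$ independent uniform colourings of $V$ by positions, and include the $s+\ell$ queries of (F) for each. Add $N=\lceil K(\log t+J)\rceil$ independent random queries. Each contains every vertex independently with probability $u^{1/\ell}$, where $(1-u)^s=1/2$. Note that $u\le1/2$.

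Fix a generic $H$. With probability at least $1-(1-K^{-K})^J$, some colouring satisfies (F). Fix such a colouring. Any other $H'\in\F$ with the same answers has the same frame. For $j\ge1$, at most $\binom Kjt^j$ hypergraphs with this frame differ from $H$ in exactly $j$ positions.

Let $H'$ be one of them, with $j_i$ of these positions in row $i$. A random query is negative for both $H$ and $H'$ with probability
$$
\prod_{i=1}^s\bigl(1-2u+u^{1+j_i/\ell}\bigr)\le\prod_{i=1}^s(1-u)^{1+j_i/\ell}=2^{-1-j/K}.
$$
The inequality holds because $1-2u+u^{1+x}$ is log-convex in $x$ and equals $(1-u)^{1+x}$ at $x=0$ and $x=1$. Both answers are unbiased, so they agree with probability at most $2^{-j/K}$. The probability that some $H'$ agrees with $H$ on all $N$ queries is thus at most
$$
\sum_{j\ge1}\binom Kjt^j2^{-Nj/K}\le(1+2^{-J})^K-1 .
$$
Choose $J$ so that the two failure probabilities sum to less than $\epsilon/2$. By averaging, some choice of the queries determines a fraction at least $1-\epsilon/2$ of the generic hypergraphs. These form a fraction $1-o(1)$ of $\F$. \qed

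\begin{thebibliography}{99}
\bibitem{BGV} A. De Bonis, L. Gasieniec, U. Vaccaro, ``Optimal two-stage algorithms for group testing problems,'' \textit{SIAM J. Comput.}, vol.~34, 2005.
\bibitem{DVPSb} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, ``On a hypergraph approach to multistage group testing problems,'' arXiv:1601.06704.
\bibitem{V19} I. Vorobyev, ``A new algorithm for two-stage group testing,'' arXiv:1901.06740.
\bibitem{V20} I. Vorobyev, ``Optimal multistage group testing algorithm for 3 defectives,'' arXiv:2001.08005.
\bibitem{DM} P. Damaschke, A. Sheikh Muhammad, ``Randomized group testing both query-optimal and minimal adaptive,'' \textit{Proc. SOFSEM}, 2012.
\bibitem{AB} H. Abasi, N. H. Bshouty, ``On learning graphs with edge-detecting queries,'' arXiv:1803.10639.
\bibitem{AC} D. Angluin, J. Chen, ``Learning a hidden hypergraph,'' \textit{J. Mach. Learn. Res.}, vol.~7, pp.~2215--2236, 2006.
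\bibitem{ABM} H. Abasi, N. H. Bshouty, H. Mazzawi, ``On exact learning monotone DNF from membership queries,'' arXiv:1405.0792.
\bibitem{DVPS} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, ``On multistage learning a hidden hypergraph,'' arXiv:1601.06705.
\bibitem{FT} A. Fiat, T. Tassa, ``Dynamic traitor tracing,'' \textit{J. Cryptology}, vol.~14, 2001.
\bibitem{CH} G. J. Chang, F. K. Hwang, ``A group testing problem on two disjoint sets,'' \textit{SIAM J. Algebraic Discrete Methods}, vol.~2, 1981.
\bibitem{DVMT} A. D'yachkov, P. Vilenkin, A. Macula, D. Torney, ``Families of finite sets in which no intersection of $\ell$ sets is covered by the union of $s$ others,'' \textit{J. Combin. Theory Ser. A}, vol.~99, 2002.
\bibitem{E} K. Engel, ``Interval packing and covering in the Boolean lattice,'' \textit{Combin. Probab. Comput.}, vol.~5, 1996.
\bibitem{DR} A. G. D'yachkov, V. V. Rykov, ``A survey of superimposed code theory,'' \textit{Problems Control Inform. Theory}, vol.~12, 1983.
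\bibitem{M} M. B. Malyutov, ``The separating property of random matrices,'' \textit{Math. Notes}, vol.~23, 1978.
\bibitem{DVPSa} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, ``Almost cover-free codes and designs,'' arXiv:1410.8566.
\bibitem{MM} M. B. Malyutov, P. S. Mateev, ``Planning of screening experiments for a nonsymmetric response function,'' \textit{Math. Notes}, vol.~27, 1980.
\end{thebibliography}
\end{document}
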